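# The cost of augmentation in polynomial Krylov methods for matrix φ-function actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear combination of actions of $\varphi_0(A),\dots,\varphi_s(A)$ solves a linear differential equation with a polynomial source, and it is usually approximated by one polynomial in an augmented matrix. We ask what this loses against a separate polynomial for each φ-function, which at equal degree needs no more products with $A$. Errors are measured relative to the initial value and the $L^2$ norm of the source. We take the worst case over matrices with field of values in a compact convex subset of the closed left half-plane that contains the origin and is symmetric about the real axis. For tolerances $\mathrm e^{-L}\le10^{-3}$ we determine both minimal degrees up to absolute constants. For Hermitian matrices with spectrum in $[-\alpha,0]$ and $\alpha\ge s+L$, they are of order $\sqrt{\alpha(s+L)}$ and $\sqrt{\alpha L}$, so the loss is unbounded whatever basis or metric is used. If moreover the tolerance is at most $1/(6s^2)$ and $1\ll s+L\ll\alpha$, we obtain the leading constant in terms of the poles of the $[s/s]$ Padé approximant to the exponential.

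**Keywords.** matrix φ-functions, Krylov subspace method, exponential integrators, field of values, Bessel polynomials

**MSC codes.** 65F60, 41A10, 15A60, 65L05

## 1 Introduction

An exponential integrator advances a stiff system by solving linear problems of the form

$$u'(t)=Au(t)+g(t),\qquad u(0)=b_0,\qquad g(t)=\sum_{j=1}^s\frac{t^{j-1}}{(j-1)!}\,b_j,\tag{1.1}$$

where $A\in\mathbb C^{n\times n}$ includes the step size and the polynomial $g$ models the remaining terms [11]. Variation of constants gives

$$y:=u(1)=\mathrm e^Ab_0+\int_0^1\mathrm e^{(1-t)A}g(t)\,dt=\sum_{j=0}^s\varphi_j(A)b_j,\qquad \varphi_j(z)=\sum_{k\ge0}\frac{z^k}{(k+j)!}.\tag{1.2}$$

The usual way to compute $y$ is to write it as one exponential action [2, 8, 20, 21]. The KIOPS algorithm [8] and the block formulation of Al-Mohy and Liu [3] use, respectively,

$$K=\begin{bmatrix}A&[b_s,\dots,b_1]\\0&J_s(0)\end{bmatrix},\qquad W=\begin{bmatrix}A&E\\0&J\end{bmatrix}.$$

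Here $J_s(0)$ is the nilpotent Jordan block, $J=J_s(0)\otimes I_n$ and $E=[I_n,0,\dots,0]$. The starting vectors are $c=[b_0^*,e_s^*]^*$ and $b=[b_0^*,\dots,b_s^*]^*$. If $\Pi$ extracts the first $n$ entries, then $y=\Pi\mathrm e^Kc=\Pi\mathrm e^Wb$.

Liu and Schweitzer [16] showed that $K$ represents $W$ on an invariant subspace. For every choice of basis in that subspace, a polynomial $p$ produces the same vector $\Pi p(W)b$. They bound the error of the best $p$ by a constant times $\|b\|_2$ times the error of best approximation of $\mathrm e^z$ on the field of values $\mathcal F(W)$, a set that stays bounded as $s$ grows.

Their identification makes augmentation a single approximation scheme, in which one polynomial has to serve all $s+1$ functions. One could instead form $\sum_jp_j(A)b_j$ with unrelated polynomials of degree $m$. By Horner's rule this also takes only $m$ products with $A$. The purpose of this paper is to determine how much is lost by using a single polynomial.

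The answer depends on how the data are measured. The norm $\|b\|_2$ can be far larger than anything in (1.1): the scalar source $g(t)=t^{s-1}$ has $b_s=(s-1)!$. We therefore use

$$\|b\|_*^2:=\|b_0\|_2^2+\int_0^1\|g(t)\|_2^2\,dt.\tag{1.3}$$

For dissipative $A$ we have $\|u(t)\|_2\le\sqrt2\,\|b\|_*$ on $[0,1]$. Our lower bounds thus also apply to the error relative to $\|y\|_2$, with the tolerance divided by $\sqrt2$.

Let $\varepsilon=\mathrm e^{-L}\le10^{-3}$ be the tolerance. Let $\Omega\ne\{0\}$ be a compact convex subset of the closed left half-plane that contains $0$ and is symmetric about the real axis, and let $G$ be its Green function. In the worst case over $\mathcal F(A)\subseteq\Omega$, we show that the minimal degrees, increased by one, are within absolute constant factors of

$$s+\frac{s+L}{G(s+L)}\quad\text{with augmentation},\qquad 1+\frac{L}{G(L)}\quad\text{with separate polynomials}.$$

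Thus $s$ enters the cost of augmentation in the same way as the number of correct digits.

For $\Omega=[-\alpha,0]$, $\varepsilon\le1/(6s^2)$ and $1\ll s+L\ll\alpha$, we also find the leading constants. In this regime augmentation costs nothing to leading order when $s\ll L$. When $L\ll s$, it needs degree about $1.13\sqrt{\alpha s}$ in place of $\sqrt{\alpha L}$.

Upper bounds for the exponential alone are classical [5, 10]. Aggarwal and Alman [1] found the optimal degree on an interval, including the leading term $\sqrt{\alpha L}$ for $L\ll\alpha\le\varepsilon^{-o(1)}$. Our estimates for separate polynomials are variants of these results and serve as the benchmark. For augmented spaces, the closest works besides [16] are those of Koskela and Ostermann [13] and Koskela and Jarlebring [12], who prove upper bounds for particular Arnoldi iterations. We know of no earlier lower bound that captures the dependence on $s$. A related effect is that the stability intervals of stabilized Runge–Kutta methods shrink as the order grows [9, sect. IV.2]. In our problem no order conditions are imposed. They emerge in a perturbed form, together with a weight, in Lemma 4.3.

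Section 2 defines the two minimal degrees and reduces their study to scalar data. Section 3 treats general sets $\Omega$, and Section 4 derives the leading constant for Hermitian matrices. Section 5 contains conclusions. Arithmetic is exact throughout.

## 2 Polynomial approximation from the augmented space

Let $\mathcal P_m$ denote the polynomials of degree at most $m$, and let $\mathbb D_R=\{|z|\le R\}$. For an entire function $f$ put $(Sf)(z)=(f(z)-f(0))/z$, so that $S^j\exp=\varphi_j$. Since $\Pi K^kc=\sum_{j\le\min\{k,s\}}A^{k-j}b_j=u^{(k)}(0)$, and likewise for $W$,

$$\Pi f(K)c=\Pi f(W)b=\sum_{j=0}^s(S^jf)(A)\,b_j.\tag{2.1}$$

### 2.1 Two minimal degrees

We call $\Omega\ne\{0\}$ *admissible* if it is compact, convex and symmetric about the real axis, lies in the closed left half-plane and contains $0$.

Let $m_{\rm aug}=m_{\rm aug}(\Omega,s,\varepsilon)$ be the least $m\ge0$ such that

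$$\min_{p\in\mathcal P_m}\|y-\Pi p(K)c\|_2\le\varepsilon\|b\|_*$$

for all $n$, all $A$ with $\mathcal F(A)\subseteq\Omega$ and all $b_0,\dots,b_s$. Define $m_{\rm sep}$ in the same way, with $\sum_jp_j(A)b_j$, $p_j\in\mathcal P_m$, in place of $\Pi p(K)c$. For $s=0$ both reduce to the approximation of $\mathrm e^Ab_0$. Taking $g=0$ and using (2.1), we get

$$m_{\rm aug}(\Omega,0,\varepsilon)\le m_{\rm sep}(\Omega,s,\varepsilon)\le m_{\rm aug}(\Omega,s,\varepsilon).\tag{2.2}$$

The polynomial may depend on $A$ and $b$ in any way. A lower bound for $m_{\rm aug}$ therefore covers Arnoldi in any inner product, incomplete orthogonalization, restarting, and Taylor, Chebyshev or Leja methods applied to $K$ or $W$. It also covers substepping that propagates the whole augmented vector. The practical KIOPS code resets the auxiliary entries after each substep, so for that code the bounds concern a single substep.

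From now on,

$$L=\log(1/\varepsilon),\qquad N=s+L.$$

### 2.2 Reduction to scalar data

Adapting $p$ to the data does not help in the worst case over diagonal matrices. The argument is the one used for normal matrices in [15].

**Lemma 2.1.** *Let $\Omega$ be admissible, $s\ge0$ and $m\ge m_{\rm aug}(\Omega,s,\varepsilon)$. There is $p\in\mathcal P_m$ with real coefficients such that $r=\exp-p$ satisfies*

$$\Big|\sum_{j=0}^s(S^jr)(\lambda)\beta_j\Big|\le\varepsilon\|\beta\|_*\qquad\text{for all }\lambda\in\Omega,\ \beta\in\mathbb C^{s+1}.\tag{2.3}$$

*In particular, $|r|\le\varepsilon$ on $\Omega$.*

*Proof.* Write $e_p(\lambda,\beta)$ for the sum in (2.3). It is affine in $p$. Let $p$ minimize the maximum of $|e_p|$ over the compact set $\Omega\times\{\|\beta\|_*=1\}$, and let $\delta$ be the minimum.

By the characterization of best uniform approximations [19], there are finitely many points $(\lambda_i,\beta^{(i)})$ with $|e_p|=\delta$ and convex weights $\vartheta_i$ such that $e_p$ is orthogonal to all $e_q-e_p$, $q\in\mathcal P_m$, in the resulting discrete inner product.

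Take $A=\operatorname{diag}(\lambda_i)$ and $b_j=(\sqrt{\vartheta_i}\,\beta_j^{(i)})_i$. Then $\mathcal F(A)\subseteq\Omega$ and $\|b\|_*=1$. By (2.1) and orthogonality, the best error for this problem is $\delta$. Hence $\delta\le\varepsilon$. Since $\Omega$ is symmetric, conjugating the coefficients of $p$ preserves (2.3), and we may average the two polynomials. ∎

### 2.3 The size of the vectors $b_j$

The passage from $\|b\|_*$ to the individual vectors is governed by the rescaled Bessel polynomials

$$Y_k(x)=\sum_{j=0}^k\gamma_{k,j}x^j,\qquad\gamma_{k,j}=\frac{(k+j)!}{(k-j)!\,j!}.$$

They satisfy $Y_{k+1}-Y_{k-1}=2(2k+1)xY_k$, with $Y_{-1}=Y_0=1$. We write $Y=Y_s$. Since $(j+1)\gamma_{s,j+1}\le s(s+1)\gamma_{s,j}$, we have $Y'\le s(s+1)Y$ on $[0,\infty)$, and so

$$Y(x+x')\le\mathrm e^{s(s+1)x'}\,Y(x),\qquad x,x'\ge0.\tag{2.4}$$

**Lemma 2.2.** *Let $s\ge1$. For all data $b$ and all $x\ge0$,*

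$$\sum_{j=0}^s\|b_j\|_2\,x^j\le Y(x)\|b\|_*.$$

*The scalar data $\beta_j=(-1)^j\gamma_{s,j}$ satisfy $\|\beta\|_*\le\sqrt5\,s$.*

*Proof.* The shifted Legendre polynomials are $P_k(1-2t)=\sum_j(-1)^j\gamma_{k,j}t^j/j!$. Expand $g=\sum_{k<s}a_k\sqrt{2k+1}\,P_k(1-2t)$. By orthonormality, $\|a_k\|_2\le\|b\|_*$. Since $b_j=g^{(j-1)}(0)$, the recurrence gives

$$\sum_{j=1}^s\|b_j\|_2x^j\le\|b\|_*\sum_{k<s}(2k+1)xY_k(x)=\|b\|_*\frac{Y_s(x)+Y_{s-1}(x)-2}2\le\|b\|_*\,(Y(x)-1).$$

Adding $\|b_0\|_2\le\|b\|_*$ proves the first claim. The data $\beta$ have $\beta_0=1$ and source $\frac d{dt}P_s(1-2t)$. As $\int_{-1}^1(P_s')^2=s(s+1)$, we get $\|\beta\|_*^2=1+2s(s+1)\le5s^2$. ∎

## 3 Bounds for a general field of values

Let $\Psi$ map $\{|w|>1\}$ conformally onto the complement of $\Omega$, with $\Psi(\infty)=\infty$ and $\Psi'(\infty)>0$. The Green function is $G=\log|\Psi^{-1}|$, extended by zero on $\Omega$. We will use the Bernstein–Walsh inequality

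$$|p(z)|\le\mathrm e^{mG(z)}\max_\Omega|p|,\qquad p\in\mathcal P_m.\tag{3.1}$$

For $R>0$ put $\Omega_R=\{z:G(z)\le G(R)\}$. Outside this set, its Green function is $G-G(R)$. We begin with two auxiliary results.

**Lemma 3.1.** *Let $\Omega$ be admissible.*

*(a) On $(0,\infty)$, $G(x)$ increases strictly from $0$ to $\infty$, and $G(x)/x$ is nonincreasing.*

*(b) The set $\Omega_R$ is convex, contains $\Omega\cup\mathbb D_R$ and lies in $\{\operatorname{Re}z\le R\}$.*

*(c) If $x,R>0$ and $G(R)=G(x)/2$, then $x/R\le4\mathrm e^{G(x)/2}$.*

*Proof.* Up to a constant, $G(z)$ is the integral of $\log|z-\lambda|$ against the equilibrium measure of $\Omega$, which is symmetric about the real axis. This gives the monotonicity of $G$. The monotonicity of $G(x)/x$ is Harnack's inequality in the right half-plane.

For $\operatorname{Re}\lambda\le0$,

$$|z-\lambda|\,|z-\bar\lambda|=\big|z^2-2z\operatorname{Re}\lambda+|\lambda|^2\big|\le\big||z|-\lambda\big|^2.$$

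Hence $G(z)\le G(|z|)$, and $\mathbb D_R\subseteq\Omega_R$. The sublevel sets of the Green function of a convex set are convex [18]. By symmetry, $z\in\Omega_R$ then implies $\operatorname{Re}z\in\Omega_R$, so $\operatorname{Re}z\le R$.

The level curves are starlike about $0$. Thus $w\Psi'(w)/\Psi(w)$ has positive real part, and it equals $1$ at infinity. The map $\Psi$ sends $(1,\infty)$ onto $(0,\infty)$, and Harnack's inequality gives $\frac d{d\tau}\log\Psi(\mathrm e^\tau)\le\coth(\tau/2)$. Integration from $G(x)/2$ to $G(x)$ yields $x/R\le4\cosh^2(G(x)/4)\le4\mathrm e^{G(x)/2}$. ∎

The next lemma combines the Faber transform with a multiplier of the type introduced by Babenko [4]. It avoids a prefactor that would grow with the size of the set.

**Lemma 3.2.** *Let $\Omega'$ be a compact convex set with more than one point and Green function $G'$. Let $\tau>0$ and $m\ge0$. For every entire $f$ there is $p\in\mathcal P_m$, depending linearly and continuously on $f$, with*

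$$\max_{\Omega'}|f-p|\le\frac2{\mathrm e^{(m+1)\tau}-1}\max_{G'=\tau}|f|.$$

*Proof.* Put $\rho=\mathrm e^\tau$ and $l=m+1$. Let $f_k$ be the Laurent coefficients of $f$ composed with the exterior map of $\Omega'$. For $k\ge0$ these are the Faber coefficients of $f$.

The numbers $\chi_k=\rho^{-|k-l|}-\rho^{-l-|k|}$ are the Fourier coefficients of a combination of two Poisson kernels, one of them modulated, with mean modulus at most $1+\rho^{-l}$. They vanish for $k\le0$, and $\rho^k\chi_k=\rho^l-\rho^{-l}$ for $k\ge l$. By convolution, the function

$$h(w)=\sum_{k\ge1}\frac{\rho^k\chi_k}{\rho^l-\rho^{-l}}\,f_kw^k$$

is bounded on the unit disk by $(\rho^l-1)^{-1}\max_{G'=\tau}|f|$. Its Faber transform has the form $f-p$ with $p\in\mathcal P_m$. For a convex set, the Faber transform has norm at most $2$ on functions that vanish at $0$ [5, 14]. ∎

**Theorem 3.3.** *Let $\Omega$ be admissible, $s\ge1$ and $0<\varepsilon\le10^{-3}$. Then*

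$$\frac1{101}\Big(s+\frac N{G(N)}\Big)-1\le m_{\rm aug}\le s+\frac{8N}{G(N)},\tag{3.2}$$

$$\frac L{50\,G(L)}-1\le m_{\rm sep}\le\frac{3L}{G(L)}.\tag{3.3}$$

*Proof.* We use $L>6.9$ and the inequality $\|f(M)\|_2\le C_{\rm cr}\max_{\mathcal F(M)}|f|$, where $C_{\rm cr}\le1+\sqrt2$ [7].

*Upper bound in (3.3).* Let $m=\lfloor3L/G(L)\rfloor$. Lemma 3.2 with $\tau=G(L)$ and Lemma 3.1(b) give polynomials $q_t\in\mathcal P_m$ with $|\mathrm e^{tz}-q_t(z)|\le2\mathrm e^L/(\mathrm e^{3L}-1)$ on $\Omega$ for $0\le t\le1$. The vector

$$q_1(A)b_0+\int_0^1q_{1-t}(A)g(t)\,dt\tag{3.4}$$

has the form $\sum_jp_j(A)b_j$. By (1.2), its error is at most $2\sqrt2\,C_{\rm cr}\,\mathrm e^L(\mathrm e^{3L}-1)^{-1}\|b\|_*\le\varepsilon\|b\|_*$.

*Upper bound in (3.2).* Let $m=s+\lfloor8N/G(N)\rfloor$, and choose $R>0$ with $G(R)=G(N)/2$. Put $\Delta=\operatorname{diag}(1,R^{-1},\dots,R^{-s})\otimes I_n$ and

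$$W_R=\Delta W\Delta^{-1}=\begin{bmatrix}A&RE\\0&RJ\end{bmatrix}.$$

An off-diagonal block of norm $R$ changes a Rayleigh quotient by at most $R/2$ [16, Prop. 5.1]. With Lemma 3.1(b), this gives

$$\mathcal F(W_R)\subseteq\operatorname{conv}(\Omega\cup\mathbb D_R)+\mathbb D_{R/2}\subseteq\tfrac32\Omega_R.$$

Apply $m+1$ Arnoldi steps to $\mathrm e^{W_R}\Delta b$. The first block of the result is $\Pi p(W)b$ for some $p\in\mathcal P_m$. By the standard Arnoldi bound [5], [16, (2.3)], its error is at most

$$2C_{\rm cr}\|\Delta b\|_2\min_{q\in\mathcal P_m}\max_{z\in\Omega_R}|\mathrm e^{3z/2}-q(z)|\le8C_{\rm cr}\|\Delta b\|_2\,\mathrm e^{3N/2-(m+1)G(N)/2}.$$

Here we used Lemma 3.2 on $\Omega_R$ with $\tau=G(N)/2$. Lemma 2.2, Lemma 3.1(c) and (2.4) give

$$\|\Delta b\|_2\le Y(1/R)\|b\|_*\le(N/R)^s\,Y(1/N)\|b\|_*\le(4\mathrm e)^s\mathrm e^{sG(N)/2}\|b\|_*.$$

Since $(m+1-s)G(N)\ge8N$ and $4\mathrm e<\mathrm e^{5/2}$, the error is at most $20\mathrm e^{-5L/2}\|b\|_*\le\varepsilon\|b\|_*$.

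*Lower bound in (3.3).* Let $m=m_{\rm sep}$, and suppose that $(m+1)G(L)\le L/50$. By (2.2) and Lemma 2.1, there is $p\in\mathcal P_m$ such that $r=\exp-p$ satisfies $|r|\le\mathrm e^{-L}$ on $\Omega$. By (3.1), on $\Omega_{L/4}$ we have $|r|\le\mathrm e^{L/4}+2\mathrm e^{L/50}\le2\mathrm e^{L/4}$.

Choose $R$ with $G(R)=G(L/4)/2$. The three circles theorem for $r\circ\Psi$ gives $|r|\le\sqrt2\,\mathrm e^{-3L/8}$ on $\Omega_R$. Now consider the polynomial $q=p-p'=r'-r$. Since $\frac12\Omega_R+\mathbb D_{R/2}\subseteq\Omega_R$, Cauchy's estimate and Lemma 3.1(c) show that on $\frac12\Omega_R$

$$|q|\le\sqrt2\,(1+2/R)\,\mathrm e^{-3L/8}\le\sqrt2\,(1+32/L)\,\mathrm e^{G(L)-3L/8}\le8\,\mathrm e^{G(L)-3L/8}.$$

At $x>0$, the Green function of $\frac12\Omega_R$ is at most $G(2x)\le(1+2x/L)G(L)$. The Bernstein–Walsh inequality for this set gives $|q(x)|\le8\mathrm e^{-0.355L+x/25}$. Therefore

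$$|p(0)|=\Big|\int_0^\infty\mathrm e^{-x}q(x)\,dx\Big|\le\tfrac{25}3\,\mathrm e^{-0.355L}<0.8,$$

which contradicts $|1-p(0)|\le\varepsilon$.

*Lower bound in (3.2).* Let $m=m_{\rm aug}$, and take $p(z)=\sum_j\hat p_jz^j$ from Lemma 2.1. With $k=\lfloor s/2\rfloor$, consider the scalar source

$$g(t)=\sum_{i=k}^{s-1}\binom{s-1}it^i(1-t)^{s-1-i}=\sum_{i=k}^{s-1}g_it^i.$$

It satisfies $0\le g\le1$ on $[0,1]$, $\int_0^1g=(s-k)/s\ge\frac12$ and $\sum_i|g_i|\le3^{s-1}$. Inequality (2.3) with $\lambda=0$ and $\beta_0=0$ gives

$$\Big|\sum_{j=k+1}^s\hat p_j\,(j-1)!\,g_{j-1}\Big|\ge\tfrac12-\varepsilon\ge\tfrac13.$$

Hence some $j$ with $s/2<j\le s$ has $(j-1)!\,|\hat p_j|\ge3^{-s}\ge3\cdot9^{-j}$. In particular, $s<2m$.

On the other hand, $|p|\le2$ on $\Omega$. By (3.1), Lemma 3.1(b) and Cauchy's estimate, $|\hat p_j|\le2x^{-j}\mathrm e^{mG(x)}$ for all $x>0$. Taking $x=9\mathrm es$ yields $mG(9\mathrm es)\ge j>s/2$. Lemma 3.1(a) then gives $s/G(s)\le49m$. Together with (2.2) and (3.3),

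$$s+\frac N{G(N)}\le s+\frac s{G(s)}+\frac L{G(L)}\le2m+49m+50(m+1)\le101(m+1).\qquad∎$$

The Arnoldi iteration in this proof can be run on $K$, with vectors of length $n+s$. It uses the inner product induced by $\Delta Q_{\rm K}$, where $Q_{\rm K}$ is the embedding of [16, (3.12)]. A rescaling of the metric of Liu and Schweitzer is therefore optimal, up to an absolute factor in the Krylov dimension.

The table lists some consequences of Theorem 3.3 for $\alpha\ge N$.

| $\Omega$ | $G(x)$ | order of $m_{\rm sep}$ | order of $m_{\rm aug}$ |
|---|---|---|---|
| $[-\alpha,0]$ | $2\operatorname{arsinh}\sqrt{x/\alpha}$ | $\sqrt{\alpha L}$ | $\sqrt{\alpha(s+L)}$ |
| $[-\mathrm i\alpha,\mathrm i\alpha]$ | $\operatorname{arsinh}(x/\alpha)$ | $\alpha$ | $\alpha$ |
| $-\alpha+\mathbb D_\alpha$ | $\log(1+x/\alpha)$ | $\alpha$ | $\alpha$ |

In this range the loss is bounded for skew-Hermitian matrices and unbounded for Hermitian ones. We now examine the latter more closely.

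## 4 The leading constant for Hermitian matrices

Let $\Omega=[-\alpha,0]$, and factor $Y(x)=\prod_{k=1}^s(1+z_kx)$. The $z_k$ are the poles of the $[s/s]$ Padé approximant to $\mathrm e^z$, and the numbers $-2/z_k$ are the zeros of the ordinary Bessel polynomial of degree $s$. It is known [6] that

$$\operatorname{Re}z_k>0,\qquad s+1\le|z_k|<2s+\tfrac43.$$

The principal square roots $\zeta_k=\sqrt{z_k}$ therefore form a set closed under conjugation, with

$$\sqrt s\le|\zeta_k|\le2\sqrt s,\qquad\operatorname{Re}\zeta_k\ge\sqrt{s/2}.\tag{4.1}$$

Define

$$Z(\zeta)=\prod_{k=1}^s\Big(1+\frac{\zeta_k}\zeta\Big)^2,\qquad\mu=\mu(s,L)=\min_{\xi>0}\frac{\xi^2+L+\log Z(\xi)}{2\xi}.\tag{4.2}$$

**Theorem 4.1.** *Let $\Omega=[-\alpha,0]$, $s\ge1$, $0<\varepsilon\le\min\{10^{-3},1/(6s^2)\}$ and $\alpha\ge N$. Then*

$$m_{\rm aug}=\sqrt\alpha\,\mu(s,L)\,\big(1+O(N^{-1/2}+N/\alpha)\big),\tag{4.3}$$

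$$m_{\rm sep}=\sqrt{\alpha L}\,\big(1+O(L^{-1/2}+L/\alpha)\big),\tag{4.4}$$

*with absolute implied constants.*

The proof occupies the text up to Corollary 4.7. The hypotheses of the theorem are in force throughout, and all implied constants are absolute. For $\xi>0$ put

$$U(\xi)=\log Z(\xi),\qquad V(\xi)=\xi^2+U(\xi),\qquad\mathcal I(\xi)=\xi V'(\xi)-V(\xi).$$

**Lemma 4.2.** *The function $Z$ is a polynomial in $1/\zeta$ with nonnegative coefficients, and*

$$0\le U\le4s^{3/2}/\xi,\qquad0\le-\xi U'\le2s,\qquad0\le U''\le4s/\xi^2.$$

*The minimizer $\xi_*$ in (4.2) satisfies $V'(\xi_*)=2\mu$ and $\mathcal I(\xi_*)=L$. Moreover,*

$$\sqrt{N/2}\le\max\{\sqrt L,\,1.02\sqrt s\}\le\mu\le\xi_*\le\sqrt{6N}.$$

*Proof.* Pairing conjugate factors shows that the coefficients are nonnegative. Thus $Z$ is a sum of log-convex functions, so $U$ is convex. Also, $-\xi U'$ is a weighted mean of the exponents $0,\dots,2s$. The other bounds follow from (4.1) and from $U''=2\sum_k(\xi^{-2}-(\xi+\zeta_k)^{-2})$. The two identities express stationarity at $\xi_*$.

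Since $U\ge0$, we have $\mu\ge\sqrt L$. By (4.1),

$$U(t\sqrt s)/s\ge\log(1+\sqrt2/t+1/t^2)\ge1.716-0.566\,t,$$

where the second step bounds a convex function by its tangent at $t=\sqrt2$. Hence $\mu/\sqrt s\ge\sqrt{1.716}-0.283>1.02$. Finally, $U'\le0$ gives $\xi_*\ge\mu\ge\sqrt s$, and then $\xi_*^2=L+U(\xi_*)-\xi_*U'(\xi_*)\le L+6s$. ∎

Put $\eta=N^{-1/2}+N/\alpha$. By Theorem 3.3 and Lemma 4.2, the ratio $m_{\rm aug}/(\sqrt\alpha\,\mu)$ is bounded. It therefore suffices to prove (4.3) for $\eta$ below a small absolute constant.

We use three variables $z$, $w$ and $\zeta$, related by

$$z=\Psi(w)=\frac\alpha4\Big(w+\frac1w-2\Big),\qquad w=\frac{\sqrt\alpha+\zeta}{\sqrt\alpha-\zeta},\qquad\frac1{\zeta^2}=\frac1z+\frac1\alpha.$$

The complement of $\Omega$ corresponds to $|w|>1$ and to $\operatorname{Re}\zeta>0$. For $z\in[-\alpha,0)$ the number $1/\zeta$ is purely imaginary or zero, and

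$$|Z(\zeta)|=\prod_k(1-z_k/\zeta^2)=Y(-1/z-1/\alpha)\le Y(-1/z).\tag{4.5}$$

### 4.1 Lower bound

We first show that an accurate polynomial must approximate a small perturbation of $\mathrm e^z$ with the weight $Y(-1/z)$. This weight has a pole of order $s$ at the origin.

**Lemma 4.3.** *Let $r$ be as in Lemma 2.1. There is a real measure $\nu$ on $[0,1]$, of total variation $\|\nu\|\le3s^2\varepsilon\le\frac12$, such that $\tilde r(z)=r(z)-\int\mathrm e^{tz}\,d\nu(t)$ vanishes to order at least $s+1$ at $0$ and*

$$|\tilde r(\lambda)|\,Y(-1/\lambda)\le12s^3\varepsilon,\qquad-\alpha\le\lambda<0.$$

*Proof.* Let $r_j$ be the Taylor coefficients of $r$. Apply (2.3) at $\lambda=0$ and the Riesz representation theorem. This gives a real $h\in\mathcal P_{s-1}$ with $\|h\|_{L^2(0,1)}\le\varepsilon$ and

$$r_j=\int_0^1h(t)\frac{t^{j-1}}{(j-1)!}\,dt,\qquad1\le j\le s.$$

Consequently,

$$F(z)=r(0)+z\int_0^1h(t)\mathrm e^{tz}dt=r(0)-h(0)+h(1)\mathrm e^z-\int_0^1h'(t)\mathrm e^{tz}dt$$

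agrees with $r$ through order $s$. The last expression defines $\nu$ with $F(z)=\int\mathrm e^{tz}d\nu(t)$.

The Legendre expansion of $h$ gives $|h|\le s\varepsilon$ on $[0,1]$. Splitting $[0,1]$ into intervals of monotonicity gives $\int_0^1|h'|\le2(s-1)s\varepsilon$. Hence $\|\nu\|\le(1+2s^2)\varepsilon\le3s^2\varepsilon$.

By (2.1), $\sum_j(S^jF)(\lambda)\beta_j=\int u\,d\nu$, where $u$ solves (1.1) with $A=\lambda$ and data $\beta$. This is at most $\sqrt2\,\|\nu\|\,\|\beta\|_*$ in modulus. Since $S^j\tilde r=\tilde r/z^j$ for $j\le s$, inequality (2.3) yields

$$|\tilde r(\lambda)|\,\Big|\sum_j\beta_j\lambda^{-j}\Big|\le(1+3\sqrt2\,s^2)\,\varepsilon\|\beta\|_*.$$

Now insert the scalar data of Lemma 2.2, for which the sum equals $Y(-1/\lambda)$. ∎

For $0\le t\le1$, define Laurent coefficients in $|w|>1$ by

$$\mathrm e^{tz}=\sum_{k\in\mathbb Z}a_k(t)w^k,\qquad Z(\zeta)\,\mathrm e^{tz}=\sum_{k\in\mathbb Z}\ell_k(t)w^k.$$

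The form of $\Psi$ shows that $a_k(t)\ge0$ and $\sum_ka_k(t)=1$. Since $1/\zeta=\alpha^{-1/2}(1+2w^{-1}+2w^{-2}+\cdots)$, Lemma 4.2 gives $\ell_k(t)\ge0$.

**Lemma 4.4.** *If $k_0$ and $T\ge1$ are integers with $k_0-2T\ge m_{\rm aug}$, then*

$$\sum_{|k-k_0|\le T}\ell_k(1)\le60s^3\varepsilon.$$

*Proof.* Since $w\,dz/dw=\sqrt\alpha\,z/\zeta$, for $t>0$ we have

$$\partial_t\big[(Z-1)\mathrm e^{tz}\big]=\frac{\zeta(Z-1)}{t\sqrt\alpha}\sum_kk\,a_k(t)w^k.$$

The factor $\zeta(Z-1)$ is a power series in $1/w$ with nonnegative coefficients. The coefficients of $w^k$ with $k\ge0$ on the right are therefore nonnegative. So $\ell_k-a_k$ is nondecreasing in $t$ for these $k$, and

$$0\le\ell_k(t)\le\ell_k(1)+a_k(t),\qquad k\ge0,\quad0\le t\le1.\tag{4.6}$$

Take $m=m_{\rm aug}$ and $H(w)=\tilde r(z)Z(\zeta)$, with $\tilde r$ from Lemma 4.3. The zero of $\tilde r$ cancels the pole of order $2s$ that $Z$ has at $w=1$. Thus $H$ is analytic for $w\ne0$. By (4.5), $|H|\le12s^3\varepsilon$ on the unit circle.

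In $|w|>1$, the product $p(z)Z(\zeta)$ contains no power of $w$ above $m$. For $k>m$, the Laurent coefficients of $H$ therefore satisfy, by (4.6),

$$H_k=\ell_k(1)-\int\ell_k(t)\,d\nu(t)\ge\tfrac12\ell_k(1)-\int a_k(t)\,d|\nu|(t).$$

Multiply by the Fejér weights $\max\{0,1-|k-k_0|/(2T)\}$, which vanish for $k\le m$, and sum over $k$. The Fejér kernel has mean modulus one, so the left-hand side is at most $12s^3\varepsilon$. The right-hand side is at least $\frac14\sum_{|k-k_0|\le T}\ell_k(1)-3s^2\varepsilon$. ∎

*Proof of the lower bound in (4.3).* We find a window with large $\sum\ell_k(1)$ by the exponential tilting used in Cramér's theorem. For $\xi\in[\xi_*/2,\xi_*]$ define $\tau$ by $\xi=\sqrt\alpha\tanh(\tau/2)$, and put

$$\Lambda(\tau)=\log\sum_k\ell_k(1)\mathrm e^{k\tau}=\frac{\xi^2}{1-\xi^2/\alpha}+U(\xi).$$

We have $d\xi/d\tau=\frac12\sqrt\alpha\,(1-\xi^2/\alpha)$ and $\tau=2\xi\alpha^{-1/2}(1+O(N/\alpha))$. Lemma 4.2 then gives

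$$\Lambda'=\tfrac12\sqrt\alpha\,\big(V'(\xi)+O(N^{3/2}/\alpha)\big),\qquad\Lambda''=O(\alpha),\qquad\tau\Lambda'-\Lambda=\mathcal I(\xi)+O(N^2/\alpha).$$

The numbers $\ell_k(1)\mathrm e^{k\tau-\Lambda}$ form a probability distribution with mean $\Lambda'$ and variance $\Lambda''$. Let $k_0$ be an integer nearest to $\Lambda'$, and let $T=\lceil2\sqrt{\Lambda''}\rceil+1=O(\sqrt\alpha)$. By Chebyshev's inequality,

$$\sum_{|k-k_0|\le T}\ell_k(1)\ge\tfrac34\,\mathrm e^{\Lambda-\tau(k_0+T)}\ge\mathrm e^{-\mathcal I(\xi)-C_0\eta N}$$

with an absolute constant $C_0$.

Choose $\xi=(1-C_1\eta)\xi_*$, where $C_1$ is a large absolute constant and $\eta\le1/(2C_1)$. On $[\xi_*/2,\xi_*]$ we have $\mathcal I'=\xi V''\ge\xi_*$. Hence $\mathcal I(\xi)\le L-C_1\eta N/2$. Since $\eta N\ge\sqrt s$, the sum exceeds $60s^3\varepsilon$ once $C_1$ is large enough.

Lemma 4.4 now forces $m_{\rm aug}>k_0-2T$. As $V''=O(1)$ on the interval considered, $V'(\xi)=2\mu-O(\eta\sqrt N)$. It follows that

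$$m_{\rm aug}\ge\sqrt\alpha\,\big(\mu-O(\eta\sqrt N)\big)=\sqrt\alpha\,\mu\,(1-O(\eta)).\qquad∎$$

### 4.2 Upper bound

The lower bound is attained by the scheme on which a substep of the algorithm of Niesen and Wright [17] is based. Put $v=\sum_{j=0}^sA^{s-j}b_j$. Then $K^sc=[v^*,0]^*$, and

$$y=\sum_{j<s}\frac{u^{(j)}(0)}{j!}+\varphi_s(A)v.$$

For $m\ge s$, let $y_m$ be obtained by replacing $\varphi_s(A)v$ with its Lanczos approximation $q(A)v$ after $k=m-s+1$ steps. Then $y_m=\Pi p(K)c$ with $p(z)=\sum_{j<s}z^j/j!+z^sq(z)\in\mathcal P_m$.

**Lemma 4.5.** *Let $A$ be Hermitian with spectrum in $[-\alpha,0]$. For $x>0$ and $\omega\in\mathcal P_k$ with $\omega(x)\ne0$,*

$$\|y-y_m\|_2\le\frac{\mathrm e^x\,\|b\|_*}{x^s|\omega(x)|}\sup_{-\alpha\le\lambda<0}|\omega(\lambda)|\,|\lambda|^s\,Y(-1/\lambda).$$

*Proof.* If the Lanczos process has terminated, the error is zero. Otherwise $q$ interpolates $\varphi_s$ at the Ritz values $\theta_1,\dots,\theta_k\le0$. Put $\omega_k(z)=\prod_i(z-\theta_i)$. For $\lambda\le0$,

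$$\varphi_s(\lambda)-q(\lambda)=\omega_k(\lambda)\,d(1),$$

where $d(t)$ is the divided difference of $z\mapsto\mathrm e^{tz}$ at $\lambda,\theta_1,\dots,\theta_k$ and $s$ copies of $0$.

The function $d$ is the convolution of the corresponding exponentials on $[0,\infty)$. It is nonnegative, and it is nondecreasing because one node is $0$. Its Laplace transform thus satisfies

$$\frac1{x^s\,\omega_k(x)\,(x-\lambda)}=\int_0^\infty\mathrm e^{-xt}d(t)\,dt\ge\frac{\mathrm e^{-x}}x\,d(1).$$

Using $x-\lambda\ge x$, we obtain

$$\|y-y_m\|_2\le x^{1/2-s}\,\mathrm e^x\,\|(xI-A)^{-1/2}\omega_k(A)v\|_2/\omega_k(x).$$

The polynomial $\omega_k/\omega_k(x)$ gives the conjugate gradient residual for the matrix $xI-A$ and right-hand side $v$. By the optimality of that method, replacing it with $\omega/\omega(x)$ cannot decrease the bound. Hence

$$\|y-y_m\|_2\le x^{-s}\,\mathrm e^x\,\|\omega(A)v\|_2/|\omega(x)|.$$

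Finally, diagonalize $A$ unitarily and apply Lemma 2.2 to each component of $v$. The squared norms (1.3) of the scalar components sum to $\|b\|_*^2$. An eigenvalue $0$ is covered by continuity. ∎

We construct $\omega$ in the manner of the Bernstein–Szegő polynomials [22, sect. 2.6]. Here the polynomial weight is in the numerator, and a scalar Wiener–Hopf factorization removes the poles that this causes. Let

$$Q(z)=z^s\,Y(-1/z-1/\alpha)=z^s\prod_k(1-\zeta_k^2/\zeta^2).$$

For small $\eta$, this is a polynomial of degree $s$ in $z$, whose zeros correspond to the points $\zeta=\zeta_k$.

**Lemma 4.6.** *Let $\eta$ be sufficiently small and let $m\ge\sqrt\alpha\,\mu$. Put $x=\xi_*^2/(1-\xi_*^2/\alpha)$. There is $\omega\in\mathcal P_{m-s}$ with*

$$\max_{[-\alpha,0]}|\omega Q|\le2\mathrm e,\qquad x^s|\omega(x)|\ge\exp\big(2m\xi_*/\sqrt\alpha-U(\xi_*)-1\big).$$

*Proof.* Define

$$\Theta(\zeta)=w^m\prod_k\frac{\zeta-\zeta_k}{\zeta+\zeta_k}.$$

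Then $\Theta(-\zeta)=1/\Theta(\zeta)$, $|\Theta|=1$ on the imaginary axis, and $\Theta/Q=w^m/(z^sZ)$. Let $\mathcal R$ be the rectangle

$$10^{-3}\sqrt s\le\operatorname{Re}\zeta\le4\sqrt N,\qquad|\operatorname{Im}\zeta|\le4\sqrt N.$$

Its interior contains $\xi_*$ and all $\zeta_k$. For small $\eta$ it excludes $\sqrt\alpha$.

We first show that $\Theta$ is large on $\partial\mathcal R$. For $\operatorname{Re}\zeta>0$,

$$\log|w|=\operatorname{artanh}\frac{2\sqrt\alpha\operatorname{Re}\zeta}{\alpha+|\zeta|^2},\qquad\log\Big|\frac{\zeta+\bar\zeta_k}{\zeta-\zeta_k}\Big|=\frac12\log\Big(1+\frac{4\operatorname{Re}\zeta\operatorname{Re}\zeta_k}{|\zeta-\zeta_k|^2}\Big).$$

It follows that

$$\log|\Theta(\zeta)|\ge2\operatorname{Re}\zeta\,\Big(\frac\mu{1+|\zeta|^2/\alpha}-\Sigma(\zeta)\Big),\qquad\Sigma(\zeta)=\sum_k\frac{\operatorname{Re}\zeta_k}{|\zeta-\zeta_k|^2}.\tag{4.7}$$

For real $\sigma$, conjugate symmetry and $\operatorname{Re}z_k>0$ give

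$$\Sigma(\mathrm i\sigma)=\operatorname{Re}\sum_k\frac{\zeta_k}{z_k+\sigma^2}\le\sum_k\frac1{|\zeta_k|}\le\sqrt s.$$

On the left side of $\mathcal R$, (4.1) gives $|\zeta-\zeta_k|\ge(1-10^{-3}\sqrt2)\,|\mathrm i\operatorname{Im}\zeta-\zeta_k|$, so $\Sigma\le1.003\sqrt s$. On the other three sides $|\zeta-\zeta_k|\ge2\sqrt s$, so $\Sigma\le\sqrt s$. Since $\mu\ge1.02\sqrt s$ and $|\zeta|^2/\alpha\le32\eta$, the bracket in (4.7) is at least $\mu/100$ on $\partial\mathcal R$ for small $\eta$. Hence

$$|\Theta|\ge\mathrm e^{c_0\sqrt N}\quad\text{on }\partial\mathcal R\tag{4.8}$$

with an absolute constant $c_0>0$.

By (4.8) and the argument principle, $1+\Theta^{-2}$ has as many zeros as poles in $\mathcal R$, namely $2s$. Call the zeros $\zeta'_1,\dots,\zeta'_{2s}$, and write

$$1+\Theta^{-2}=D_{\rm in}D_{\rm out},\qquad D_{\rm out}(\zeta)=\frac{\prod_i(\zeta-\zeta_i')}{\prod_k(\zeta-\zeta_k)^2}.$$

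The factor $D_{\rm in}$ is analytic and zero-free on $\mathcal R$. The factor $D_{\rm out}$ is analytic and zero-free off the interior of $\mathcal R$, with $D_{\rm out}(\infty)=1$. Consequently,

$$\frac1{2\pi\mathrm i}\oint_{\partial\mathcal R}\frac{\log(1+\Theta(\sigma)^{-2})}{\sigma-\zeta}\,d\sigma$$

equals a logarithm of $D_{\rm in}(\zeta)$ inside $\mathcal R$ and $-\log D_{\rm out}(\zeta)$ outside. By (4.8), the integral is $O(\sqrt N\,\mathrm e^{-2c_0\sqrt N})$ at $\zeta=\xi_*$ and for $\operatorname{Re}\zeta\le0$. For small $\eta$, its modulus there is at most $\frac12$.

Now set

$$P=\frac{\Theta(\zeta)+\Theta(-\zeta)}{D_{\rm out}(\zeta)\,D_{\rm out}(-\zeta)}.$$

This is an even rational function of $\zeta$, hence a rational function of $z$. In $\mathcal R$ it equals $\Theta(\zeta)D_{\rm in}(\zeta)/D_{\rm out}(-\zeta)$, so it is analytic there and shares the zeros of $\Theta$. Its only pole in the closed right half-plane, infinity included, is at $\zeta=\sqrt\alpha$. That pole has order $m$ and corresponds to $z=\infty$. Therefore $P$ is a polynomial of degree $m$ in $z$ that is divisible by $Q$.

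Take $\omega=P/Q$. On the imaginary $\zeta$-axis we have $|P|\le2\mathrm e$. At $\zeta=\xi_*$, which corresponds to $z=x$,

$$x^s\omega(x)=\frac{w^m}{Z(\xi_*)}\cdot\frac{D_{\rm in}(\xi_*)}{D_{\rm out}(-\xi_*)}.$$

The second estimate follows from $\log w\ge2\xi_*/\sqrt\alpha$. ∎

*Proof of the upper bound in (4.3).* By (2.4), $|\lambda|^sY(-1/\lambda)\le\mathrm e^{s(s+1)/\alpha}|Q(\lambda)|$ on $[-\alpha,0)$. Also, $x+U(\xi_*)=2\mu\xi_*-L+O(N^2/\alpha)$. For $m\ge\sqrt\alpha\,\mu$, Lemmas 4.5 and 4.6 therefore give

$$\|y-y_m\|_2\le\varepsilon\|b\|_*\exp\Big(O(1+N^2/\alpha)-2\xi_*\big(m/\sqrt\alpha-\mu\big)\Big).$$

Since $\xi_*\mu\ge N/2$, the exponent is nonpositive for an integer $m=\sqrt\alpha\,\mu\,(1+O(\eta))$. ∎

### 4.3 Comparison with separate polynomials

*Proof of (4.4).* By (3.3), we may assume that $L^{-1/2}+L/\alpha$ is small. For Hermitian $A$, the approximation (3.4) of degree $m$, again constructed with $\tau=G(L)$, has error at most

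$$2\sqrt2\,\mathrm e^L\big(\mathrm e^{(m+1)G(L)}-1\big)^{-1}\|b\|_*.$$

So $(m+1)G(L)\ge2L+2$ suffices. Since $G(L)=2\sqrt{L/\alpha}\,(1+O(L/\alpha))$, this proves the upper bound.

For the lower bound, (2.2) and Lemma 2.1 give $p\in\mathcal P_{m_{\rm sep}}$ with $|\exp-p|\le\varepsilon$ on $\Omega$. The Fejér argument of Lemma 4.4, applied to $(\exp-p)\circ\Psi$, shows that $\sum_{|k-k_0|\le T}a_k(1)\le2\varepsilon$ whenever $k_0-2T\ge m_{\rm sep}$. The tilting argument of Section 4.1 now applies with $Z=1$, $N=L$ and $\mu=\xi_*=\sqrt L$. ∎

When $L\to\infty$ and $\alpha/N\to\infty$ under the hypotheses of Theorem 4.1, the ratio $m_{\rm aug}/m_{\rm sep}$ is thus asymptotic to $\mu(s,L)/\sqrt L$. The last result evaluates this quantity.

**Corollary 4.7.** *For all $s\ge1$ and $L>0$,*

$$1\le\mu(s,L)/\sqrt L\le1+2(s/L)^{3/2}.$$

*Suppose that the hypotheses of Theorem 4.1 hold and that $s\to\infty$, $\alpha/s\to\infty$ and $L/s\to\varrho\in[0,\infty)$. Then*

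$$\frac{m_{\rm aug}}{\sqrt{\alpha s}}\to\kappa(\varrho):=\min_{t>0}\Big\{\frac t2+\frac\varrho{2t}+\frac1\pi\int_0^\infty\frac{\psi(\sigma^2)}{t^2+\sigma^2}\,d\sigma\Big\},$$

*where $\psi(x)=\operatorname{arsinh}(2/x)+x/2-\sqrt{1+x^2/4}$.*

*Proof.* For the first claim, use $0\le U\le4s^{3/2}/\xi$ and take $\xi=\sqrt L$ in (4.2).

Each function $\log|1+\zeta_k/\zeta|$ is the Poisson integral of its boundary values in the right half-plane. By (4.5),

$$\frac{U(t\sqrt s)}s=\frac2\pi\int_0^\infty\frac t{t^2+\sigma^2}\cdot\frac1s\log Y\Big(\frac1{s\sigma^2}\Big)\,d\sigma.$$

For $x>0$, Stirling's formula shows that $s^{-1}\log Y(1/(sx))$ tends to

$$\max_{0\le\theta\le1}\big\{(1+\theta)\log(1+\theta)-(1-\theta)\log(1-\theta)-\theta\log(\theta x)-\theta\big\}.$$

The maximum is attained where $1-\theta^2=\theta x$, and it equals $\log\frac{1+\theta}{1-\theta}-\theta=\psi(x)$.

Since $|z_k|\le4s$, we have $0\le s^{-1}\log Y(1/(sx))\le\log(1+4/x)$. By dominated convergence, $U(t\sqrt s)/s$ converges locally uniformly in $t>0$. By Lemma 4.2, the minimizers $\xi_*/\sqrt s$ stay in a compact subset of $(0,\infty)$. Hence $\mu/\sqrt s\to\kappa(\varrho)$, and (4.3) completes the proof. ∎

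Lemma 4.2 shows that $\kappa(0)\ge1.02$. A numerical evaluation, on which no proof depends, gives $\kappa(0)\approx1.13$ and $\kappa(1)\approx1.45$. In this limit, augmentation with $s\approx\log(1/\varepsilon)$ needs about 45 percent more products with $A$ than separate polynomials.

## 5 Conclusions

We have determined the worst-case cost of approximating a linear combination of φ-function actions by a single polynomial in an augmented matrix, with errors measured against the norm (1.3). For admissible sets and $\varepsilon\le10^{-3}$, augmentation replaces $\log(1/\varepsilon)$ by $s+\log(1/\varepsilon)$ in the minimal degree and adds a term $s$, up to absolute constants; see Theorem 3.3. Arnoldi in a rescaled version of the metric of [16] attains this order. For Hermitian matrices, under the hypotheses of Theorem 4.1, the Padé poles determine the leading constant, and the scheme of Niesen and Wright attains it without spectral information.

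These results support augmentation when $s$ is small compared with $\log(1/\varepsilon)$, as it is for integrators of moderate order at tight tolerances. The loss arises for stiff diffusive problems whose sources make full use of a high polynomial degree. There the approximation (3.4) avoids it, provided an enclosure of $\mathcal F(A)$ is available.

We have not treated sequences of substeps in which the auxiliary entries are reset, nor rounding errors, to which the computation of $v$ in Section 4.2 is sensitive [8, 17]. The leading constant for sets other than a real interval also remains open.
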